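# Deciding When Background Knowledge Improves the Identifiability of Joint Causal Effects in MPDAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximally oriented partially directed acyclic graph (MPDAG) determines a causal effect only up to a finite set of candidates, and this set can be exponentially large. We ask when additional background knowledge makes it smaller. The known polynomial-time criterion covers one treatment, one outcome, and orientations of edges at the treatment. We remove all three restrictions. For any sets of treatments and outcomes in an MPDAG on $n$ nodes, we construct $O(n^4)$ local orientation patterns, called probes. Any valid collection of direct, ancestral and non-ancestral statements, located anywhere in the graph, improves identifiability if and only if it rules out a probe. This can be tested in polynomial time. When it happens, an explicit candidate effect is eliminated for almost every Gaussian and almost every discrete distribution. We also show that the problem becomes NP-hard if the initial class of graphs is described by ancestral statements instead of an MPDAG.

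## 1 Introduction

When experiments are unavailable, causal effects must be inferred from a graph that observational data determine only in part. An analyst then reports every effect compatible with the remaining graphs, and consults experts to shorten the list. Since expert statements can be costly or doubtful, it is useful to know which of them change the list at all.

Anonymous (2026) answered this question for a single treatment $x$, a single outcome $y$, and knowledge that orients edges at $x$. A *possible mediator* is a node joined to $x$ by an undirected edge that begins a b-possibly causal path to $y$. Their Theorems 4.3 and 4.4 show that such knowledge removes a possible effect, for some distribution, exactly when it removes a possible mediator.

Even the small ASIA network (Lauritzen & Spiegelhalter, 1988) raises questions outside this setting. A physician may want the joint effect of Tuberculosis and LungCancer on Dyspnoea. An expert may offer the direction of the edge between Smoking and Bronchitis, which touches neither treatment. Another may only know that one variable causes another, directly or not. Possible mediators do not settle such questions: knowledge can remove an effect while leaving them unchanged, and even without orienting any edge (Example 4.8).

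This paper makes three contributions.

1. **A complete criterion.** For arbitrary sets of treatments and outcomes and arbitrary pairwise knowledge, identifiability improves if and only if the knowledge excludes one of an explicit family of *probes* (Theorems 4.4 and 4.5). In Gaussian and discrete models the improvement then holds for almost every distribution.
2. **Polynomial time.** There are $O(n^4)$ probes, and they do not depend on the knowledge being tested. The criterion is decidable in polynomial time with no bound on the number of treatments (Theorem 4.6).
3. **A limit to further generalization.** If the starting point already includes ancestral knowledge, the question is NP-hard for one treatment, one outcome and one new arrow (Theorem 4.10).

Section 3 collects the facts about MPDAGs that we need. Section 4 states the results, and Section 5 returns to the ASIA network. All proofs are in the Appendix.

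## 2 Setup

### 2.1 Notations

Nodes are written in lower case and sets in upper case. An MPDAG $\mathcal G$ on a node set $\mathbf V$, with $n=|\mathbf V|$, is obtained from a completed partially directed acyclic graph (CPDAG) by adding consistent arrows and closing under the rules of Meek (1995). The class $[\mathcal G]$ consists of the directed acyclic graphs (DAGs) that have the skeleton and v-structures of $\mathcal G$ and contain its arrows.

We write $pa$, $ch$ and $de$ for parents, children and descendants. Every node is its own ancestor and descendant. A set is *ancestral* if it contains the parents of its members. Paths, connectivity and cliques refer to the skeleton unless a direction is specified, and a path may have length zero. A path is *chordless* if only consecutive nodes on it are adjacent. The expression $P\to u$ stands for the arrows $p\to u$ with $p\in P$.

*Background knowledge* $\mathcal B$ is a finite set of statements of the following forms:

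- $a\to b$ (direct knowledge);
- $a$ is an ancestor of $b$, or $a$ is not an ancestor of $b$;
- $v$ has a child in the set $H$, written as the *clause* $(v,H)$.

Let $[\mathcal G,\mathcal B]$ be the set of DAGs in $[\mathcal G]$ that satisfy $\mathcal B$. We call $\mathcal B$ *valid* if this set is nonempty. In general $[\mathcal G,\mathcal B]$ is not the class of any MPDAG.

### 2.2 Interventional distributions and possible effects

Fix disjoint nonempty sets $\mathbf X$ of *treatments* and $\mathbf Y$ of *outcomes*. Let $f$ be a strictly positive density *consistent* with $\mathcal G$, meaning that it factorizes according to the DAGs in $[\mathcal G]$. The effect of $\mathbf X$ on $\mathbf Y$ in $\mathcal D\in[\mathcal G]$ is the kernel (Pearl, 2009)

$$
\theta_{\mathcal D}(f)(\mathbf y\mid\mathbf x)=\int\prod_{v\notin\mathbf X}f\big(v\mid pa(v,\mathcal D)\big)\,d\big(\mathbf V\setminus(\mathbf X\cup\mathbf Y)\big). \tag{1}
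$$

The sets of possible effects before and after adding $\mathcal B$ are

$$
\mathcal E_f(\mathcal G)=\{\theta_{\mathcal D}(f):\mathcal D\in[\mathcal G]\},\qquad
\mathcal E_f(\mathcal G,\mathcal B)=\{\theta_{\mathcal D}(f):\mathcal D\in[\mathcal G,\mathcal B]\}.
$$

Valid knowledge $\mathcal B$ *improves identifiability* if $\mathcal E_f(\mathcal G,\mathcal B)\subsetneq\mathcal E_f(\mathcal G)$ for some $f$.

A property holds *generically* if it holds for almost every $f$ in the Gaussian model of $\mathcal G$, and for almost every $f$ in each discrete model of $\mathcal G$ with fixed finite state spaces of size at least two. The measure is Lebesgue measure on the usual parameters of any one DAG in $[\mathcal G]$.

### 2.3 Related Work

Possible effects can be listed by IDA (Maathuis et al., 2009) and by its extensions to joint interventions (Nandy et al., 2017) and MPDAGs (Perković et al., 2017; Fang & He, 2020). Perković (2020) characterized when the list has one element. Guo & Perković (2021) showed how to produce it without duplicates for arbitrary $\mathbf X$ and $\mathbf Y$. Fang et al. (2025) introduced clauses to represent ancestral knowledge, and gave an identification criterion and IDA-type algorithms for it. With these methods one can compare the lists before and after adding $\mathcal B$. The cost is exponential in the worst case, since a single treatment can already have $2^{n-2}$ possible effects.

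The closest work is Anonymous (2026), from which we take the notion of improvement. To our knowledge, its criterion is the only earlier one that decides improvement without enumeration. Our results cover its setting as a special case. There they also strengthen its conclusion from one suitably chosen distribution to generic distributions.

Two recent papers study neighbouring questions. Ahn et al. (2026) measure how many orientations must be withdrawn before a fixed adjustment set fails. Wang & Zhou (2026) show that, with latent variables, even determining the orientations implied by background knowledge is NP-hard. We assume throughout that there are no latent variables.

## 3 Buckets and Validity of Background Knowledge in MPDAGs

### 3.1 Buckets

A *bucket* (Perković, 2020) is the node set of a connected component of the undirected edges of $\mathcal G$. The subgraph induced by a bucket may also contain arrows.

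**Lemma 3.1 (Fang et al., 2025, Theorem 1).** *The buckets of an MPDAG can be ordered so that all edges between different buckets point forward. Each bucket $U$ has a chordal skeleton, and all its nodes have the same parents outside $U$. If $a\to b$ with $a,b\in U$, then every neighbour of $b$ in $U\setminus\{a\}$ is adjacent to $a$.*

An orientation of the skeleton of $U$ is *admissible* if it is acyclic, contains the arrows of $\mathcal G$ inside $U$, and makes the parents of each node within $U$ a clique. By Lemma 3.1, no v-structure of $\mathcal G$ uses an edge inside a bucket. Also, orienting such an edge cannot create a v-structure with a parent outside the bucket. Hence the members of $[\mathcal G]$ are obtained by choosing an admissible orientation of each bucket independently.

### 3.2 Validity

**Lemma 3.2 (Fang et al., 2025, Theorem 3 and the discussion after it).** *On a Markov equivalence class, every direct, ancestral or non-ancestral statement is equivalent to a set of clauses. These can be computed from the CPDAG in polynomial time.*

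We may therefore assume that $\mathcal B$ consists of clauses. The next fact is also due to Fang et al. (2025), and builds on the sink elimination of Dor & Tarsi (1992). We include its short proof.

**Proposition 3.3.** *Validity of background knowledge for an MPDAG can be decided in polynomial time.*

## 4 The Role of Arbitrary Background Knowledge in Causal Inference

### 4.1 Clique Mediators and Probes

We first record the nodes through which a bucket can influence the outcomes.

**Definition 4.1 (Exits and clique mediators).** Working backward through the buckets, define the *exits* of a bucket $U$ by

$$
Y_U=\{u\in U\setminus\mathbf X:\ u\in\mathbf Y,\text{ or }u\text{ has a child in a bucket }U'\ne U\text{ with }Y_{U'}\neq\emptyset\}.
$$

Let $M$ be a maximal clique of $U$. A node $z\in M$ is a *mediator of $M$* if some path in $U\setminus\mathbf X$ joins $z$ to $Y_U$ and meets $M$ only in $z$. The set of mediators of $M$ is denoted by $Z_M$.

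For $b,u\in M$ and $z\in Z_M$, put

$$
L_M(b,u,z)=M\setminus\big(\{u,z\}\cup ch(b,\mathcal G)\cup ch(u,\mathcal G)\cup ch(z,\mathcal G)\big).
$$

We allow $z=u$. When this set contains $b$, it is the largest possible initial segment of a causal order of $M$ that ends with $b$ and omits $u$ and $z$.

For distinct nonadjacent $q,u\in U$, delete $u$ and its neighbours from $U$, and let $C(q,u)$ be the connected component containing $q$. Let $\Sigma(q,u)$ be the set of neighbours of $u$ in $U$ that are adjacent to $C(q,u)$. This is the critical set of Fang & He (2020), taken in the skeleton of $U$.

**Definition 4.2 (Probes).** The *probes* of $(\mathcal G,\mathbf X,\mathbf Y)$ are the following sets of arrows. Here $M$ ranges over the maximal cliques of all buckets $U$, with $b,u\in M$ and $z\in Z_M$. Parents and children are taken in $\mathcal G$.

- **Type 1:** $L_M(b,u,z)\to u$, where $b\in L_M(b,u,z)$ and exactly one of $b,u$ is a treatment. If $u$ is the treatment, we also require that $z$ is not a parent of $u$.
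- **Type 2:** $L_M(b,u,z)\cup Z_M\to u$, where $b\in L_M(b,u,z)$, both $b$ and $u$ are treatments, and $u$ has no child in $Z_M$.
- **Type 3:** $\Sigma\cup Z_M\to u$, where $u$ is a treatment with no child in $Z_M$. The set $\Sigma$ is either empty, or equal to $\Sigma(q,u)$ for an anchor $q$ of $u$ with $\Sigma(q,u)\subseteq M$.

A node $q$ is an *anchor* of $u$ if $U$ contains a chordless path $\langle q,r,\dots,u\rangle$, with $r\neq u$, such that $q\to r$ belongs to a probe of type 1.

Each probe is a piece of local knowledge: it declares a clique of neighbours of one node to be parents of that node.

**Example 4.3.** Let $x,a,c$ form an undirected triangle, and let $a\to y\leftarrow c$ be the only other edges. Take $\mathbf X=\{x\}$ and $\mathbf Y=\{y\}$. The triangle has mediators $a$ and $c$. Its probes of type 1 are $x\to a$, $a\to x$ and $\{x,c\}\to a$, together with those obtained by exchanging $a$ and $c$. The only other probe is $\{a,c\}\to x$, of type 3.

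### 4.2 A Complete Criterion for Improvement

Valid knowledge $\mathcal B$ *excludes* a probe if no DAG in $[\mathcal G,\mathcal B]$ contains all the arrows of that probe. Probes are tested one at a time, and different probes may be realized by different DAGs. The next two theorems are our main result.

**Theorem 4.4.** *Suppose that $\mathcal B$ is valid and excludes no probe. Then for every $\mathcal D\in[\mathcal G]$ there is a $\widetilde{\mathcal D}\in[\mathcal G,\mathcal B]$ such that $\theta_{\mathcal D}(f)=\theta_{\widetilde{\mathcal D}}(f)$ for every positive density $f$ consistent with $\mathcal G$. In particular,*

$$
\mathcal E_f(\mathcal G,\mathcal B)=\mathcal E_f(\mathcal G)\quad\text{for every such }f.
$$

**Theorem 4.5.** *For each probe one can construct, in polynomial time, a witness $\mathcal D^*\in[\mathcal G]$ with the following property. If valid knowledge $\mathcal B$ excludes the probe, then generically $\theta_{\mathcal D^*}(f)\notin\mathcal E_f(\mathcal G,\mathcal B)$. In particular,*

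$$
\mathcal E_f(\mathcal G,\mathcal B)\subsetneq\mathcal E_f(\mathcal G)\quad\text{generically.}
$$

Some exceptional distributions are unavoidable, because all effects coincide when the variables are independent. The proof shows that Theorem 4.5 remains true if effects are compared only through their slopes in the Gaussian case, or through their contrasts in the discrete case.

**Theorem 4.6.** *Valid knowledge improves identifiability if and only if it excludes a probe. There are at most $n\omega^3+n^2\omega$ probes, where $\omega$ is the largest size of a clique in a bucket. Algorithm 1 decides improvement in time polynomial in $n$ and the size of $\mathcal B$.*

> **Algorithm 1: Testing for improvement**
>
> **Input:** an MPDAG $\mathcal G$, disjoint sets $\mathbf X,\mathbf Y$, and valid knowledge $\mathcal B$.
>
> 1. Compute the buckets, their exits, their maximal cliques and the sets $Z_M$.
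> 2. List the probes of types 1 and 2, then the anchors, then the probes of type 3.
> 3. For each probe $P\to u$, test whether $\mathcal B\cup\{P\to u\}$ is valid. If it is not, return **true** and the witness of that probe.
> 4. Return **false**.

Thus $O(n^4)$ DAGs can be fixed in advance so that any knowledge that removes some possible effect generically removes the effect of one of them.

For direct knowledge, the criterion can be read off the updated graph.

**Corollary 4.7.** *Let $\mathcal B$ be a valid set of arrows anywhere in $\mathcal G$, and let $\mathcal G'$ be the resulting MPDAG. Then $\mathcal B$ improves identifiability if and only if $\mathcal G'$ contains the reverse of an arrow of some probe.*

**Example 4.8 (Possible mediators are not enough).** In Example 4.3, the arrow $a\to c$ leaves both $a$ and $c$ as possible mediators. It nevertheless excludes the probe $\{x,c\}\to a$, and the effect obtained by adjusting for $c$ alone is lost.

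The statement "$x$ is an ancestor of $y$" orients no edge at all, since it allows the orders $xac$, $xca$, $axc$ and $cxa$. It excludes the probe $\{a,c\}\to x$, and the null effect is lost.

**Example 4.9 (Anchors are needed).** Let $\mathcal G$ consist of an undirected triangle on $a,y,x_2$ and the edge $x_1-a$. Take $\mathbf X=\{x_1,x_2\}$ and $\mathbf Y=\{y\}$. The triangle has the single mediator $y$. Since $x_1\to a$ is a probe of type 1, the node $x_1$ is an anchor of $x_2$, with $\Sigma(x_1,x_2)=\{a\}$. This gives the probe $\{a,y\}\to x_2$. It is the only probe excluded by the clause $(x_2,\{a,y\})$, which removes the effect $f(y\mid x_1)$.

### 4.3 Ancestral Knowledge in the Initial Class

The new knowledge in Theorem 4.6 is arbitrary, but the initial class is given by an MPDAG. Unless P = NP, this assumption cannot be dropped.

**Theorem 4.10.** *The following problem is NP-hard. The input is a CPDAG $\mathcal G$, one treatment, one outcome, a set $\mathcal K$ of ancestral statements, and an arrow $e$ such that $\mathcal K\cup\{e\}$ is valid. The question is whether $\mathcal E_f(\mathcal G,\mathcal K\cup\{e\})\subsetneq\mathcal E_f(\mathcal G,\mathcal K)$ for some $f$.*

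## 5 Illustration on the ASIA Network

The ASIA CPDAG has two nontrivial buckets, Asia $-$ Tuberculosis and LungCancer $-$ Smoking $-$ Bronchitis. With Dyspnoea as the outcome, Definition 4.2 gives the following probes.

| Treatments | Exits of the second bucket | Nonempty probes |
|---|---|---|
| Tuberculosis | LungCancer, Bronchitis | none |
| Smoking | LungCancer, Bronchitis | each orientation of each edge at Smoking |
| Tuberculosis, LungCancer | Bronchitis | each orientation of LungCancer $-$ Smoking |

The first two rows agree with the six cases in Table 1 of Anonymous (2026). The third row answers the physician's question. The statement Smoking $\to$ Bronchitis is compatible with both probes, so it leaves the possible joint effects unchanged for every positive distribution. The reverse statement forces Smoking $\to$ LungCancer. It therefore excludes a probe and improves identifiability, although it mentions neither treatment.

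## 6 Conclusion

Whether background knowledge reduces the possible effects in an MPDAG is determined by polynomially many validity tests. This holds for any sets of treatments and outcomes, and for direct, ancestral and non-ancestral knowledge anywhere in the graph. Either no effect is removed for any positive distribution, or an explicit effect is removed generically. The problem becomes NP-hard when ancestral knowledge also describes the initial class.

We have not tried to minimize the number of probes, and we have not treated conditional or path-specific effects.

## A Appendix

When a bucket $U$ is fixed, parents, ancestors, descendants and ancestral sets are taken within $U$ unless stated otherwise. An admissible orientation totally orders every clique. In particular, a node with parents has a *last parent*.

The arrows of $\mathcal G$ inside a clique form a partial order, by acyclicity and Meek's rule R2. A linear order of the clique is *compatible* if it extends this partial order.

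### A.1 Preliminary lemmas

The first lemma collects standard properties of orientations without v-structures. Part (e) is a version for buckets of the device of starting an orientation at a maximal clique, used by Wienöbst et al. (2023).

**Lemma A.1.** *Let $\mathcal D$ be an admissible orientation of a bucket $U$.*

*(a) A chordless path has no collider. If its first edge points forward, the whole path is directed.*

*(b) A node of $U\setminus de(v)$ with a neighbour in $de(v)$ is a parent of $v$. In particular, $de(v)=U$ if $v$ has no parent.*

*(c) The last parent of a proper descendant of $v$ lies in $de(v)$.*

*(d) If $T$ is ancestral in $\mathcal D$, then reorienting the edges inside $T$ according to another admissible orientation gives an admissible orientation.*

*(e) Given a maximal clique $M$ and a compatible order of $M$, one can construct in polynomial time an admissible orientation in which $M$ is ancestral and has that order.*

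**Proof.** (a) A collider on a chordless path would have two nonadjacent parents.

(b) Let $q\notin de(v)$ be adjacent to $w\in de(v)$, so that $q\to w$. If $w\ne v$, let $w'$ precede $w$ on a directed path from $v$. Both $q$ and $w'$ are parents of $w$, so they are adjacent. Moving back along the path gives $q\to v$. The second statement follows because $U$ is connected.

(c) Some parent lies in $de(v)$, and the last parent is that parent or one of its children.

(d) No arrow enters $T$, so no cycle is created. Every new parent set is contained in a parent set of one of the two orientations, and both contain the arrows of $\mathcal G$.

(e) Suppose $M\subsetneq S\subseteq U$. Then $S$ induces a chordal graph that is not complete. By Dirac (1961) it has two nonadjacent *simplicial* nodes, that is, nodes whose neighbours in $S$ form a clique. One of them, $w$, lies outside $M$.

Suppose that $w\to c$ in $\mathcal G$ for some $c\in S$. By Lemma 3.1, every other neighbour of $c$ in $U$ is a neighbour of $w$. So $c$ is simplicial in $S$. Moreover $c\notin M$, since otherwise $M\cup\{w\}$ would be a clique. By following arrows we therefore reach a simplicial node outside $M$ with no $\mathcal G$-child in $S$.

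Direct all edges between this node and $S$ toward the node, and delete it from $S$. Starting from $S=U$, repeat until $S=M$, and orient $M$ by the given order. ∎

For $\mathcal D\in[\mathcal G]$, let $R(\mathcal D)$ be the set of nodes with a directed path to $\mathbf Y$ that lies entirely in $\mathbf V\setminus\mathbf X$.

**Lemma A.2.** *For every $\mathcal D\in[\mathcal G]$ and every bucket $U$,*

$$
Y_U=\{u\in U\setminus\mathbf X:\ u\in\mathbf Y\text{ or }u\text{ has a child in }R(\mathcal D)\setminus U\}.
$$

*Consequently, a node of $U$ belongs to $R(\mathcal D)$ if and only if it has a directed path to $Y_U$ within $U\setminus\mathbf X$.*

**Proof.** The second statement follows from the first by cutting a directed path to $\mathbf Y$ at its last node in $U$. For the first, use backward induction on the buckets. By the second statement, a later bucket $U'$ meets $R(\mathcal D)$ exactly when $Y_{U'}\ne\emptyset$. By Lemma 3.1, a node of $U$ with one child in $U'$ has all nodes of $U'$ as children. So the displayed set agrees with Definition 4.1. ∎

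**Lemma A.3.** *Let $q,u\in U$ be distinct and nonadjacent. Put $C=C(q,u)$, $\Sigma=\Sigma(q,u)$ and $T=C\cup\Sigma$. Then $u\notin T$, and every neighbour of $C$ in $U$ lies in $T$. In any admissible orientation:*

*(a) if $t\in U\setminus T$ has a child in $T$, then $t$ is an ancestor of $q$;*

*(b) if $\Sigma\to u$, then $u$ has no descendant in $T$.*

**Proof.** The first assertions follow from the definitions. In (a), $t$ has no neighbour in $C$, so its child $s$ lies in $\Sigma$. Append to $t\to s$ a shortest path from $s$ to $q$ within $C\cup\{s\}$. The result is chordless, and so it is directed by Lemma A.1(a). In (b), a directed path from $u$ to $T$ would enter $T$ at a node of $\Sigma$ and close a cycle. ∎

### A.2 Proof of Proposition 3.3

Whether a clause $(w,H)$ holds depends only on the orientation of the bucket $U$ containing $w$. So buckets can be treated separately. Start with $S=U$, and repeatedly delete from $S$ a node $w$ such that:

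- $w$ is simplicial in $S$ and has no $\mathcal G$-child in $S$;
- for each clause $(w,H)$, the set $H$ contains a neighbour of $w$ in $U\setminus S$ or a child of $w$ outside $U$.

If $S$ becomes empty, direct each edge of $U$ toward the endpoint deleted first. This orientation is admissible and satisfies the clauses. Conversely, suppose that some admissible orientation satisfies the clauses. For every nonempty $S$, each sink of its restriction to $S$ can be deleted, so the procedure never stops early. ∎

### A.3 Proof of Theorem 4.4

We turn $\mathcal D$ into a DAG satisfying $\mathcal B$ one node at a time. The following lemma shows that the steps preserve the effect.

**Lemma A.4.** *Let $\mathcal D,\widehat{\mathcal D}\in[\mathcal G]$ differ only on edges inside $W$. Assume that $W\subseteq S\subseteq U$, and that $S$ and $S\setminus W$ are ancestral. Put*

$$
Z=\{w\in W\setminus\mathbf X:\ w\in\mathbf Y\text{ or }w\text{ has a child in }R(\mathcal D)\setminus W\text{ in }\mathcal D\}. \tag{2}
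$$

*Suppose that in both DAGs no treatment in $W$ has a directed path within $W$ to $Z$. Then $\theta_{\mathcal D}(f)=\theta_{\widehat{\mathcal D}}(f)$ for every positive $f$ consistent with $\mathcal G$.*

**Proof.** In this proof, parents and ancestral sets refer to the whole DAG. Let $E$ consist of $S\setminus W$ and the buckets before $U$, and let $F=\mathbf V\setminus(E\cup W)$. Both DAGs have a topological order that lists $E$, then $W$, then $F$. They have the same factors in (1) for nodes outside $W$, and $R(\mathcal D)\cap F=R(\widehat{\mathcal D})\cap F$.

Fix either DAG. The nodes of $F\setminus(\mathbf X\cup R(\mathcal D))$ are not outcomes and have no child in $R(\mathcal D)$. Integrating them out in reverse topological order removes their factors. After this, the variables in $W\setminus(\mathbf X\cup Z)$ occur only in

$$
\prod_{w\in W\setminus\mathbf X}f\big(w\mid pa(w)\big), \tag{3}
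$$

and none of them is an outcome.

Let $N$ be the set of ancestors of $Z$ that lie in $W$. By hypothesis $N\cap\mathbf X=\emptyset$. Integrating out $W\setminus(\mathbf X\cup N)$ in reverse topological order leaves the product over $N$. Since $E$ and $E\cup N$ are ancestral, that product is $f(N\mid E)$. Integrating out $N\setminus Z$ gives $f(Z\mid E)$. Thus (3) contributes the same function in both DAGs. ∎

**The induction.** Treat the buckets one at a time. Reorienting one bucket does not change the children of nodes in the others.

In a bucket $U$, maintain an ancestral set $S$ such that the current DAG $\mathcal D$ satisfies all clauses $(w,H)$ with $w\in U\setminus S$. Initially $S=U$. Given $S\neq\emptyset$, we reorient edges inside $S$, without changing the effect, so that some $w\in S$ has no child in $S$ and satisfies its clauses. The invariant then holds for $S\setminus\{w\}$. It therefore suffices to carry out one such step.

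**Step 1: choosing where to reorient.** Call a node of $U$ a *switch* if it lies in $R(\mathcal D)$ and has a last parent that is a treatment. If $S$ contains a switch, let $v\in S$ be a switch with no other switch among its descendants in $S$. Otherwise let $v\in S$ be a node without parents. Put

$$
Q=pa(v,\mathcal D),\qquad W=de(v,\mathcal D)\cap S,
$$

and define $Z$ by (2). Then $S\setminus W$ is ancestral and $Z\subseteq R(\mathcal D)$. By Lemma A.1(b), every neighbour of $W$ in $S\setminus W$ lies in $Q$.

*Claim 1. In $\mathcal D$, no treatment in $W$ has a descendant in $R(\mathcal D)\cap S$.*

Suppose that $x\in W\cap\mathbf X$ has such a descendant, and let $a$ be the first one in a topological order. By Lemma A.1(c), the last parent $b$ of $a$ is a descendant of $x$. It lies in $S$ because $S$ is ancestral. If $b\notin\mathbf X$, then $b\in R(\mathcal D)$, contradicting the choice of $a$. So $a$ is a switch in $S$ and a proper descendant of $v$, contradicting the choice of $v$.

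*Claim 2. Suppose that $v$ is a switch with last parent $x_1$. Let $r$ be joined to $v$ by a path in $de(v,\mathcal D)\setminus\mathbf X$, and let $M$ be a maximal clique containing $Q\cup\{r\}$. Then there is a $z\in Z_M$ such that $Q\subseteq L_M(x_1,u',z)$ for every $u'\in M\setminus Q$.*

By Lemma A.2, $v$ has a directed path to $Y_U$ within $U\setminus\mathbf X$. Hence $r$ is joined to $Y_U$ by a path in $de(v,\mathcal D)\setminus\mathbf X$. The last node $z$ of this path in $M$ belongs to $Z_M\setminus Q$.

Every node of $M\setminus Q$ is $r$ or a neighbour of $r$, so it lies in $de(v,\mathcal D)$ by Lemma A.1(b). Thus the order of $M$ in $\mathcal D$ begins with $Q$, and $x_1$ is last in $Q$. No node of $Q$ can therefore be $u'$, $z$, or a $\mathcal G$-child of $x_1$, $u'$ or $z$. This proves Claim 2.

**Step 2: using a probe.**

*Claim 3. There are $u\in W$ and $\mathcal D'\in[\mathcal G,\mathcal B]$ such that, in the restriction of $\mathcal D'$ to $S$, the node $u$ has no directed path to $Q$. If $W$ contains a treatment, they can be chosen so that $u$ also has no directed path to $Z$ in this restriction.*

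Whenever we name a probe below, $\mathcal D'$ is a member of $[\mathcal G,\mathcal B]$ containing it. Such a DAG exists by hypothesis.

First suppose that $W$ contains no treatment, and take $u=v$. If $Q=\emptyset$, any $\mathcal D'\in[\mathcal G,\mathcal B]$ will do. Otherwise $v$ is a switch. Claim 2 with $r=u'=v$ gives a probe of type 1 containing $Q\to v$, and acyclicity gives the claim.

Now suppose that $W$ contains a treatment. Let $u$ be the first treatment of $W$ in a topological order of $\mathcal D$. If $u=v$, then $v$ is not a switch, so $Q=\emptyset$. Also $Z=\emptyset$ by Claim 1, and again any $\mathcal D'$ will do.

So assume $u\neq v$. The proper ancestors of $u$ in $de(v,\mathcal D)$ lie in $W$ and are not treatments. By Lemma A.1(c), they include the last parent $b$ of $u$. Choose a maximal clique $M\supseteq pa(u,\mathcal D)\cup\{u\}$.

We will use the following observation.

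> $(*)$ In the restriction of $\mathcal D'$ to $S$, a shortest directed path from $u$ to $Q\cup Z$ is chordless, and its second node lies in $pa(u,\mathcal D)$.

The path is chordless by minimality and acyclicity. If its first edge pointed forward in $\mathcal D$, it would be directed in $\mathcal D$ by Lemma A.1(a). This contradicts acyclicity if the path ends in $Q$, and Claim 1 if it ends in $Z$.

**Case 1: some $z\in Z_M$ is a child of $u$ in $\mathcal D$.** The order of $M$ in $\mathcal D$ lists $pa(u,\mathcal D)$, ending with $b$, then $u$, and later $z$. Hence $L_M(b,u,z)\to u$ is a probe of type 1, and it contains $pa(u,\mathcal D)\to u$. By $(*)$, the claim holds.

**Case 2: $Z_M\subseteq pa(u,\mathcal D)$.** Then $u$ has no $\mathcal G$-child in $Z_M$. We first find a probe that contains $Z_M\to u$ and prevents directed paths from $u$ to $Q$. There are three possibilities. In the last two, $v$ is a switch, and $x_1$ denotes its last parent.

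(i) *$Q=\emptyset$.* Use the probe $Z_M\to u$ of type 3.

(ii) *$Q\ne\emptyset$, and $u$ is adjacent to all of $Q$.* Then $Q\subseteq pa(u,\mathcal D)\subseteq M$. Claim 2 with $r=b$ and $u'=u$ gives a probe $L_M(x_1,u,z)\cup Z_M\to u$ of type 2. It contains $Q\to u$.

(iii) *$u$ is not adjacent to all of $Q$.* Take a directed path $v=r_0\to\dots\to r_k=u$ in $\mathcal D$. Let $r_{i+1}$ be its first node that is nonadjacent to some $q\in Q$, and put $r=r_i$. Then $Q\cup\{r\}$ is a clique. Apply Claim 2 to a maximal clique containing it, with $u'=r$. This shows that $q\to r$ belongs to a probe of type 1.

By Lemma A.1(b) applied to $r_{i+1}$, the node $q$ is adjacent to none of $r_{i+1},\dots,r_k$. So $q$, followed by a shortest path from $r$ to $u$ within $\{r_i,\dots,r_k\}$, is a chordless path. Thus $q$ is an anchor of $u$.

Since $u$ is not an ancestor of $q$ in $\mathcal D$, Lemma A.3(a) gives $\Sigma(q,u)\subseteq pa(u,\mathcal D)\subseteq M$. Use the probe $\Sigma(q,u)\cup Z_M\to u$ of type 3. Every node of $Q$ is $q$ or a neighbour of $q$, so Lemma A.3(b) rules out a directed path from $u$ to $Q$ in $\mathcal D'$.

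It remains to rule out, in all three situations, a directed path from $u$ to $Z$ in the restriction of $\mathcal D'$ to $S$. Suppose that $\rho=\langle u,p,\dots,t\rangle$ is a shortest one, where possibly $p=t$. It avoids $Q$, so it stays in $W$. By $(*)$, it is chordless and $p\in M$. Its nodes after $p$ are not adjacent to $u$, so they lie outside $M$.

The path $\rho$ contains no treatment $x'\ne u$. Indeed, such a node differs from $t$, so it has a successor on $\rho$. Consider the edge between them in $\mathcal D$, and apply Lemma A.1(a). If the edge leaves $x'$, then $x'$ is an ancestor of $t$, contradicting Claim 1. If it enters $x'$, then $x'$ is an ancestor of $u$, contradicting the choice of $u$.

By (2) and Lemma A.2, either $t\in Y_U$, or $t$ has a $\mathcal D$-child in $(R(\mathcal D)\cap U)\setminus W$. Such a child is a descendant of $v$, so it lies outside $S$. It has a directed path to $Y_U$ within $U\setminus\mathbf X$, and this path stays outside the ancestral set $S$.

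In either case we obtain a path in $U\setminus\mathbf X$ from $p$ to $Y_U$ whose only node in $M\cap S$ is $p$. Its last node in $M$ belongs to $Z_M$. Since $Z_M\subseteq pa(u,\mathcal D)\subseteq S$, that node is $p$. So the probe contains $p\to u$, contradicting the first edge of $\rho$. This proves Claim 3.

**Step 3: reorienting.** Starting at $u$, follow arrows of $\mathcal D'$ within $S$ until reaching a node $w$ with no $\mathcal D'$-child in $S$. By Claim 3 this path avoids $Q$, so $w\in W$. If $W$ contains a treatment, then also $w\notin Z$.

Obtain $\widehat{\mathcal D}$ from $\mathcal D$ by directing every edge between $w$ and $S$ toward $w$. Edges from $S\setminus W$ already point toward $w$, so only edges inside $W$ change.

The new orientation is acyclic, because $S$ remains ancestral and $w$ is a sink of $S$. The neighbours of $w$ in $S$ are all parents of $w$ in $\mathcal D'$. Hence they form a clique, and no arrow of $\mathcal G$ has been reversed. Other nodes can only lose a parent. Therefore $\widehat{\mathcal D}\in[\mathcal G]$.

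Every $\mathcal D'$-child of $w$ lies in $U\setminus S$ or in a later bucket, and so is also a child of $w$ in $\widehat{\mathcal D}$. Thus $w$ satisfies its clauses in $\widehat{\mathcal D}$.

Finally, we check the hypothesis of Lemma A.4. It is vacuous if $W$ contains no treatment. Otherwise it holds for $\mathcal D$ by Claim 1. A directed path of $\widehat{\mathcal D}$ within $W$ that ends in $Z$ cannot contain the sink $w\notin Z$, so it is also directed in $\mathcal D$. The hypothesis therefore holds for $\widehat{\mathcal D}$ as well. The effect is unchanged for every $f$, which completes the induction. ∎

### A.4 Proof of Theorem 4.5

Call $\Gamma\subseteq U\setminus\mathbf X$ a *test set* if it is connected and meets $Y_U$. Two DAGs in $[\mathcal G]$ *agree on $U$* if, for every treatment $x\in U$ and every test set $\Gamma$, the node $x$ has a parent in $\Gamma$ in both DAGs or in neither.

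To separate two effects we use a distribution whose dependence is confined to one path, as in Perković (2020), Guo & Perković (2021) and Anonymous (2026).

**Lemma A.5.** *If $\mathcal D_1,\mathcal D_2\in[\mathcal G]$ do not agree on some bucket, then generically $\theta_{\mathcal D_1}(f)\ne\theta_{\mathcal D_2}(f)$.*

**Proof.** Say that $x$ has a parent $v_1\in\Gamma$ in $\mathcal D_2$ and no parent in $\Gamma$ in $\mathcal D_1$. Take a shortest path in $\Gamma$ from $v_1$ to $Y_U$. If its endpoint is not an outcome, use Lemma A.2 to continue it to $\mathbf Y$ by a directed path of $\mathcal D_2$ that runs through later buckets and avoids $\mathbf X$.

This gives a path $\pi=\langle x,v_1,\dots,v_k=y\rangle$ with $y\in\mathbf Y$, whose only treatment is $x$. By Lemma A.1(a) it has no collider in $\mathcal D_2$. No $v_i$ points to $x$ in $\mathcal D_1$.

Put $v_0=x$. Let $f_0$ make $v_0,\dots,v_k$ a Markov chain, with all other variables mutually independent and independent of the chain.

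- In the Gaussian model, let $v_i=v_{i-1}+\varepsilon_i$, where $v_0$ and the errors are independent standard normal variables.
- In a discrete model, mark one state of each variable. Let $v_i$ take its marked state with probability $2/3$ if $v_{i-1}$ does, and with probability $1/3$ otherwise. Spread the remaining mass uniformly.

The unspecified marginals are standard normal or uniform, respectively. A Markov chain factorizes according to every collider-free orientation of its path. So $f_0$ factorizes according to a subgraph of $\mathcal D_2$, and is consistent with $\mathcal G$.

For $\mathcal D\in[\mathcal G]$, the interventional density of $v_1,\dots,v_k$ under $f_0$ is

$$
\frac{f_0(x,v_1,\dots,v_k)}{f_0\big(x\mid pa(x,\mathcal D)\cap\pi\big)}.
$$

For $\mathcal D_1$ the denominator is $f_0(x)$, so $y$ has interventional density $f_0(y\mid x)$. For $\mathcal D_2$ the conditioning set contains $v_1$, so the denominator equals $f_0(x\mid v_1,\dots,v_k)$, and $y$ has interventional density $f_0(y)$.

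In the Gaussian model, the slope of the interventional mean of $y$ in $x$ is therefore $1$ for $\mathcal D_1$ and $0$ for $\mathcal D_2$. In a discrete model, moving $x$ from an unmarked state to its marked state changes the probability of the marked state of $y$ by $3^{-k}$ for $\mathcal D_1$ and by $0$ for $\mathcal D_2$.

In each model, the difference of these two quantities is a rational function of the parameters. It is defined on the whole open parameter space and is nonzero at $f_0$. Its zero set therefore has measure zero. ∎

It now suffices to construct, for each probe in $U$, a DAG $\mathcal D^*$ such that **every $\mathcal D'\in[\mathcal G]$ agreeing with $\mathcal D^*$ on $U$ contains the probe**. If $\mathcal B$ excludes the probe, Lemma A.5 then applies to $\mathcal D^*$ and each of the finitely many members of $[\mathcal G,\mathcal B]$. We specify $\mathcal D^*$ on $U$, and orient the other buckets by Lemma A.1(e) in any way.

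**Lemma A.6.** *Let $\mathcal D'$ agree with $\mathcal D^*$ on $U$. Let $M$ be a maximal clique of $U$, let $z\in Z_M$, and let $x\in M$ be a treatment with $pa(x,\mathcal D^*)\subseteq M$.*

*(a) If $x\to z$ in $\mathcal D^*$, then every edge between $x$ and $M\setminus\mathbf X$ has the same direction in both DAGs.*

*(b) If $z\to x$ in $\mathcal D^*$, then $z\to x$ in $\mathcal D'$.*

**Proof.** Let $\Gamma$ be the node set of a path showing that $z\in Z_M$. It is a test set with $\Gamma\cap M=\{z\}$.

(a) The node $x$ has no parent in $\Gamma$ in $\mathcal D^*$, and hence none in $\mathcal D'$. For $a\in M\setminus\mathbf X$, the set $\Gamma\cup\{a\}$ is also a test set. So $a\to x$ holds in both DAGs or in neither.

(b) The set $\Gamma\setminus\{z\}$ is empty or a test set. In $\mathcal D^*$, the node $x$ has a parent in $\Gamma$ but none in $\Gamma\setminus\{z\}$. The same is then true in $\mathcal D'$. ∎

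Below, $\mathcal D'$ is any DAG agreeing with $\mathcal D^*$ on $U$. For types 1 and 2, write $L=L_M(b,u,z)$. By transitivity, $L$ contains the $\mathcal G$-parents in $M$ of all its members. Also $b$ has no $\mathcal G$-child in $L$. Hence a compatible order of $M$ can begin with $L$, with $b$ last in $L$, and continue with any compatible order of $M\setminus L$.

**Type 1.** Choose such an order. If $u$ is a treatment, place $u$ before $z$, which is possible because $z$ is not a $\mathcal G$-parent of $u$. Let $\mathcal D^*$ be given by Lemma A.1(e). We apply Lemma A.6(a) to the treatments that precede $z$.

If $b\in\mathbf X$ and $u\notin\mathbf X$, then $\mathcal D'$ contains $p\to u$ for $p\in L\cap\mathbf X$, and $p\to b\to u$ for $p\in L\setminus\mathbf X$.

If $b\notin\mathbf X$ and $u\in\mathbf X$, then $\mathcal D'$ contains $p\to u$ for $p\in L\setminus\mathbf X$, and $p\to b\to u$ for $p\in L\cap\mathbf X$.

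In both cases acyclicity gives $L\to u$ in $\mathcal D'$. This argument uses only that $M$ is ancestral in $\mathcal D^*$ and has the chosen order.

**Type 2.** Begin with $L$, with $b$ last. Next list the remaining nodes of $M$ other than $u$ and its $\mathcal G$-children, then $u$, then those children. Use a compatible order within each group. The resulting order is compatible and puts $Z_M$ before $u$. Let $\mathcal D^*$ be given by Lemma A.1(e).

The first argument for type 1, with $z$ in place of $u$, gives $L\to z$ in $\mathcal D'$. Lemma A.6(b) gives $Z_M\to u$. Since $z\in Z_M$, acyclicity gives $L\to u$.

**Type 3 with $\Sigma=\emptyset$.** Choose a compatible order of $M$ that ends with $u$ and its $\mathcal G$-children. Let $\mathcal D^*$ be given by Lemma A.1(e), and apply Lemma A.6(b).

**Type 3 with an anchor $q$.** Let $\langle q,r,\dots,u\rangle$ be the chordless path in the definition of an anchor. Let $\mathcal D_1$ be the witness of a type 1 probe containing $q\to r$, and let $M_1$ be the clique of that probe. Put $\Sigma=\Sigma(q,u)$ and $T=C(q,u)\cup\Sigma$.

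Since $M_1$ is a clique containing $q$, we have $M_1\subseteq T$. All ancestors of $q$ in $\mathcal D_1$ lie in $M_1$, so $T$ is ancestral in $\mathcal D_1$ by Lemma A.3(a).

Every node of $M$ is $u$ or a neighbour of $u$, so $M\cap T=\Sigma$. It follows that $\Sigma$ contains the $\mathcal G$-parents in $M$ of its members, and contains neither $u$ nor a $\mathcal G$-child of $u$. Choose a compatible order of $M$ that begins with $\Sigma$ and ends with $u$ and its $\mathcal G$-children. Let $\mathcal D_2$ be the orientation given by Lemma A.1(e). The set $\Sigma$ is ancestral in $\mathcal D_2$, and all neighbours of $C(q,u)$ in $U$ lie in $T$. Hence $T$ is ancestral in $\mathcal D_2$.

Let $\mathcal D^*$ follow $\mathcal D_1$ inside $T$ and $\mathcal D_2$ on all other edges of $U$. It is admissible by Lemma A.1(d).

In $\mathcal D^*$, the clique $M_1$ is ancestral and has the same order as in $\mathcal D_1$. The argument for type 1 therefore gives $q\to r$ in $\mathcal D'$. By Lemma A.1(a), $q$ is an ancestor of $u$ in $\mathcal D'$. Lemma A.3(a) and acyclicity now give $\Sigma\to u$ in $\mathcal D'$.

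Finally, $u\notin T$, so $Z_M\subseteq pa(u,\mathcal D^*)=pa(u,\mathcal D_2)\subseteq M$. Lemma A.6(b) gives $Z_M\to u$ in $\mathcal D'$.

All these constructions take polynomial time and do not involve $\mathcal B$. ∎

### A.5 Proofs of Theorem 4.6 and Corollary 4.7

The equivalence in Theorem 4.6 follows from Theorems 4.4 and 4.5.

A chordal graph has at most as many maximal cliques as nodes, and they can be listed in polynomial time (Fulkerson & Gross, 1965). So there are at most $n$ cliques $M$. Each has at most $\omega^3$ triples $(b,u,z)$, and each triple gives at most one probe of type 1 or 2. For type 3, each clique offers at most $\omega$ choices of $u$ and at most $n$ choices of $\Sigma$. This proves the bound.

The exits are computed in one backward pass over the buckets. The sets $Z_M$ and $\Sigma(q,u)$ are found by graph searches. To find the anchors, take each arrow $q\to r$ of a type 1 probe and search from $r$ within $U$, after deleting $q$ and its other neighbours. Each validity test is polynomial by Proposition 3.3. This proves Theorem 4.6.

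For Corollary 4.7, we have $[\mathcal G,\mathcal B]=[\mathcal G']$ (Meek, 1995). A probe $P\to u$ is certainly excluded if $\mathcal G'$ reverses one of its arrows. Suppose that it reverses none. Then $u$, together with the nodes of $P$ joined to $u$ by undirected edges of $\mathcal G'$, lies in a maximal clique of a bucket of $\mathcal G'$. Order this clique so that it ends with $u$ and its $\mathcal G'$-children, and apply Lemma A.1(e) to $\mathcal G'$. The resulting DAG contains $P\to u$. ∎

### A.6 Proof of Theorem 4.10

We reduce from satisfiability. Consider a formula with literals $\ell_i,\bar\ell_i$ for $1\le i\le k$ and nonempty disjunctions $C_1,\dots,C_m$, viewed as sets of literals.

**Construction.** Form an undirected clique on

$$
U=\{x,r,h\}\cup\{t_i,\ell_i,\bar\ell_i:1\le i\le k\}.
$$

We impose the following clauses:

- $(h,\{r,t_1,\dots,t_k\})$;
- $(t_i,\{\ell_i,h\})$ and $(t_i,\{\bar\ell_i,h\})$ for each $i$;
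- $(x,\{r\})$, $(x,\{h\})$, $(x,\{t_i\})$ for each $i$, and $(x,C_j)$ for each $j$.

To express them as ancestral statements, add a node $s$ with no neighbour in $U$. For each set $H$ above, add a sink $c_H$ with parents $H\cup\{s\}$. Also add a sink $y$ with parents $U\cup\{s\}$. Every added arrow belongs to a v-structure, and all linear orders of $U$ give the same v-structures. The graph $\mathcal G$ is therefore a CPDAG whose DAGs correspond to the linear orders of $U$.

A node $v\in U\setminus H$ is an ancestor of $c_H$ exactly when it precedes a member of $H$, that is, when $(v,H)$ holds. Let $\mathcal K$ consist of these ancestral statements for the clauses above. Take $\mathbf X=\{x\}$ and $\mathbf Y=\{y\}$, and let $e$ be the arrow $r\to h$.

**Effects correspond to parent sets.** With one treatment, the integrand in (1) is the joint density divided by $f(x\mid pa(x))$. So DAGs with the same parents of $x$ have the same effect. On the other hand $Y_U=U\setminus\{x\}$, so every singleton in $U\setminus\{x\}$ is a test set. By Lemma A.5, different parent sets generically give different effects. Hence $e$ removes an effect for some $f$ if and only if it removes a possible parent set of $x$.

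**Parent sets under $\mathcal K$.** The nodes $r,h,t_1,\dots,t_k$ must follow $x$. So the parent set of $x$ is determined by the set $\Lambda$ of literals that follow $x$, and $\Lambda$ must meet every $C_j$. Conversely, every such $\Lambda$ is realized by the order

$$
\text{literals outside }\Lambda,\quad x,\quad t_1,\dots,t_k,\quad h,\quad r,\quad \Lambda .
$$

**Parent sets under $\mathcal K\cup\{e\}$.** If $r$ precedes $h$, then $h$ must precede some $t_i$. That $t_i$ must precede both $\ell_i$ and $\bar\ell_i$, so both literals lie in $\Lambda$. Conversely, suppose that $\Lambda$ meets every $C_j$ and contains both $\ell_i$ and $\bar\ell_i$. Then it is realized by the order

$$
\text{literals outside }\Lambda,\quad x,\quad (t_j)_{j\ne i},\quad r,\quad h,\quad t_i,\quad \Lambda .
$$

Taking $\Lambda$ to be the set of all literals shows that $\mathcal K\cup\{e\}$ is valid.

Thus $e$ removes a parent set exactly when some set of literals meets every $C_j$ and contains no complementary pair. This is the case exactly when the formula is satisfiable. ∎
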